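# The acceleration threshold of the Zhao–Li inertial primal-dual iteration for split feasibility problems is λ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when inertia can improve the convergence rate of the self-adaptive primal-dual algorithm of Zhao and Li on split feasibility problems. We construct one problem in $\ell^2$, with $A=I$, on which the iteration started at the origin has residual at least $k^{-1/2}(\log k)^{-3}$ for all large $k$ whenever the dual parameters tend to a limit $\lambda\in(0,\frac12)$. The bound holds for all admissible step sizes and all inertial factors in $[0,1]$ that obey the summability safeguard, even factors chosen with full knowledge of the problem. For every constant $\lambda\in(\frac12,1]$, in contrast, Nesterov's inertial factors and a sufficiently small nonincreasing variant of the self-adaptive step size give weak convergence and residual $O(1/k)$ on every consistent problem. The value $\lambda=\frac12$ itself is left open.

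**Keywords.** Split feasibility problem; Primal-dual method; Inertial technique; Self-adaptive algorithm; Lower bound.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

It is the case of the split common fixed-point problem [2] in which both operators are projections. We write $\Gamma$ for its solution set and measure accuracy by the residual

$$p(x)=\|x-P_Cx\|+\|Ax-P_QAx\|.$$

The basic method for (1.1) is Byrne's CQ algorithm [3]. Zhao and Zong [4] added a dual variable to it, following the primal-dual fixed point method of [5]. Zhao and Hou [6] combined the dual variable with a step size of the type introduced by López et al. [7]. Zhao and Li [8] then added inertia and treated quasi-nonexpansive operators. For the SFP, their iteration [8, (3.24)] is

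$$\begin{cases}
y_k=x_k+\beta_k(x_k-x_{k-1}),\\
u_k=y_k-\gamma_kA^*r_k,\quad\text{where } r_k=(I-P_Q)Ay_k,\\
\omega_{k+1}=(I-P_C)\big(u_k+(1-\lambda_{k+1})\omega_k\big),\\
x_{k+1}=u_k-\lambda_{k+1}\omega_{k+1}.
\end{cases}\tag{1.2}$$

When $r_k\ne0$, the step size is

$$\gamma_k=\rho_k\frac{\|r_k\|^2}{\|A^*r_k\|^2},\qquad \rho_k\in[0,2]. \tag{1.3}$$

The inertial factors obey the safeguard

$$0\le\beta_k\le\eta,\qquad \beta_k\big(\|x_k-x_{k-1}\|^2+\|\omega_{k-1}\|^2\big)\le\varepsilon_k,\qquad \sum_k\varepsilon_k<\infty. \tag{1.4}$$

Suppose that $\Gamma\neq\emptyset$, $\eta<1$, $0<\liminf\rho_k\le\limsup\rho_k<2$, and $\{\lambda_k\}\subseteq(0,1]$ is nonincreasing with a positive limit. Then $\{x_k\}$ converges weakly to a solution [8, Corollary 3.1]. No rate is stated there, although the proof yields $\min_{j\le k}p(x_j)=O(k^{-1/2})$; see Remark 4.1. In the experiment of [8], inertia reduces the iteration count for each of $\lambda=0.1,0.2,\dots,1$.

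One may hope to do better by letting $\beta_k\to1$. For $\lambda_k\equiv1$, a constant step size $\gamma\le\|A\|^{-2}$ and Nesterov's factors [9], iteration (1.2) is FISTA [10], and $p(x_k)=O(1/k)$. In primal-dual methods, however, uncorrected momentum can cause divergence; see the discussion in [11]. The accelerated method of Zhu [12] and of Condat, Sadiev and Richtárik [11] therefore applies rescaled primal and dual steps to an auxiliary sequence. It has an $O(1/k^2)$ rate in several settings with a strongly convex dual problem [11], but it is not of the form (1.2). Bonettini, Prato and Rebegoldi [13] extrapolate only the primal variable, as (1.2) does, and prove convergence under a summability safeguard.

These results do not decide whether (1.2) can be accelerated when $\lambda<1$. Instability of one inertial schedule would not decide it either, because (1.4) permits restarts and any other adaptive choice of $\beta_k$. We prove the following.

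* **Lower bound (Theorem 4.1).** There is one SFP in $\ell^2$ on which every run of (1.2)–(1.4) from the origin, with $\eta\le1$, $\liminf\rho_k>0$ and $\lambda_k\to\lambda\in(0,\frac12)$, eventually satisfies $p(x_k)\ge k^{-1/2}(\log k)^{-3}$. If $\eta<1$, the same holds for every limit $\lambda\in(0,1]$.
* **Acceleration (Theorem 3.1).** For constant $\lambda\in(\frac12,1]$ and zero initial dual variable, iteration (1.2) with Nesterov's factors and step sizes (3.1) has $p(x_k)=O(1/k)$ on every consistent SFP. Rule (3.1) needs neither $\|A\|$ nor a line search. When $A=I$, as in the lower bound, it can be taken to be a case of (1.3).

To the best of our knowledge, the lower bound for $\lambda<\frac12$ and the acceleration for $\frac12<\lambda<1$ are both new.

Section 2 contains two lemmas, one for each side of $\lambda=\frac12$. Section 3 proves the accelerated rate. Section 4 constructs the example and proves the lower bound, and Section 5 lists what remains open.

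## 2. Preliminaries

We write $\Delta a_k=a_k-a_{k-1}$, $\mu=1-\lambda$ and $\mu_k=1-\lambda_k$. Recall the projection inequality

$$\langle x-P_Cx,\;P_Cx-x'\rangle\ge0\qquad(x'\in C). \tag{2.1}$$

The last two lines of (1.2) give

$$P_C(u_k+\mu_{k+1}\omega_k)=x_{k+1}-\mu_{k+1}(\omega_{k+1}-\omega_k). \tag{2.2}$$

Given $\lambda\in(0,1]$, $\rho>0$ and sequences $\{g_k\}$, $\{s_k\}$ in a real Hilbert space, put $m=\mu/\lambda$ and

$$G_k=g_k+s_k,\qquad D_k=\frac1{4\rho}\|\Delta g_k\|^2+\langle\Delta g_k,G_{k-1}\rangle-m\langle\Delta s_k,\Delta s_{k-1}\rangle. \tag{2.3}$$

The first lemma is a frequency-domain estimate, in the spirit of the control-theoretic analysis of algorithms in [14].

**Lemma 2.1.** *Let $\frac12<\lambda\le1$ and $0<\rho<\lambda-\frac12$. There are $c_0,\nu>0$, depending only on $\lambda$ and $\rho$, such that*

$$\sum_{k\in\mathbb Z}\Big(\frac{W_k}2\|G_k\|^2+W_{k-1}D_k\Big)\ge c_0\sum_{k\in\mathbb Z}W_k\|G_k\|^2$$

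*for all finitely supported $\{g_k\}$, $\{s_k\}$ and all weights with $0<W_{k-1}\le W_k\le(1+\nu)W_{k-1}$.*

*Proof.* Put $h_k=\Delta g_k$, so that $\Delta s_k=\Delta G_k-h_k$. We regard the left side as a quadratic form in two independent finitely supported sequences $G$ and $h$.

First let $W_k\equiv1$. For $\zeta=e^{i\theta}$, put $\hat G=\sum G_k\zeta^k$, $\hat h=\sum h_k\zeta^k$, $a=2m\cos\theta$ and $d=|1-\zeta|^2$. By Parseval's identity, twice the form is the mean over $\theta$ of

$$(1-ad)\|\hat G\|^2+\Big(\frac1{2\rho}-a\Big)\|\hat h\|^2+2\operatorname{Re}\big\langle(\zeta+a(1-\zeta))\hat G,\hat h\big\rangle.$$

Here $ad=4m\cos\theta(1-\cos\theta)\le m<1$ and $|\zeta+a(1-\zeta)|^2=1-ad+a^2d$. The determinant of the corresponding Hermitian $2\times2$ matrix is therefore

$$(1-ad)\Big(\frac1{2\rho}-1\Big)-a\ \ge\ \frac{1-m}{2\rho}-(1+m).$$

This is positive because $(1-m)/(1+m)=2\lambda-1>2\rho$. So the matrix is positive definite, uniformly in $\theta$, and the form is at least $2c_0\sum(\|G_k\|^2+\|h_k\|^2)$ for some $c_0>0$.

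For general weights, pass to the variables $\sqrt{W_k}\,G_k$ and $\sqrt{W_k}\,h_k$. Each term couples indices at distance at most two, so its coefficient differs from the unweighted one by $O(\nu)$. The total error is $O(\nu)\sum W_k(\|G_k\|^2+\|h_k\|^2)$, which is absorbed when $\nu$ is small. □

The second lemma is a form of the standard cone argument for hyperbolic linear maps. Let

$$M=\begin{pmatrix}3\mu&-3\mu&\mu\\1&0&0\\0&1&0\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}1\\0\\0\end{pmatrix}.$$

**Lemma 2.2.** *Let $0<\lambda<\frac12$. There are $\kappa\in(0,\frac12]$ and an even, positively homogeneous function $\Lambda:\mathbb R^3\to\mathbb R$ such that $|\Lambda(X)|\le\|X\|$, $\Lambda(\mathbf e)>0$, and*

$$\Lambda(M'X+F\mathbf e)\ge\Lambda(X)+\kappa\|X\|$$

*whenever $\|M'-M\|\le\kappa$ and $|F|\le\kappa\|X\|$.*

*Proof.* The characteristic polynomial of $M$ is $\lambda z^3+\mu(z-1)^3$. With $t=(\lambda/\mu)^{1/3}\in(0,1)$, its roots are

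$$z_0=\frac1{1+t}\in(0,1),\qquad z_\pm=\frac1{1+te^{\pm2\pi i/3}},\qquad |z_\pm|^2=\frac1{1-t+t^2}>1.$$

Let $\ell_0$ and $\ell_+$ be left eigenvectors for $z_0$ and $z_+$. Since $\ell_0,\ell_+,\overline{\ell_+}$ are linearly independent, $|\ell_0X|+|\ell_+X|$ is a norm on $\mathbb R^3$. Also $\ell_+\mathbf e\ne0$, because $\mathbf e,M\mathbf e,M^2\mathbf e$ span $\mathbb R^3$.

Scale the two eigenvectors so that $\Lambda(X)=|\ell_+X|-|\ell_0X|$ is 1-Lipschitz and $\Lambda(\mathbf e)>0$. For small $\kappa$,

$$\Lambda(MX)-\Lambda(X)=(|z_+|-1)|\ell_+X|+(1-z_0)|\ell_0X|\ge3\kappa\|X\|.$$

Replacing $MX$ by $M'X+F\mathbf e$ costs at most $2\kappa\|X\|$. □

## 3. The accelerated self-adaptive inertial algorithm

In this section we assume:

(A1) $\Gamma\ne\emptyset$;

(A2) $\lambda_k\equiv\lambda\in(\frac12,1]$ and $0<\rho<\lambda-\frac12$.

**Algorithm 3.1.**

*Initialization:* Choose $x_0=x_1\in H_1$ and $\gamma_0>0$. Set $\omega_0=\omega_1=0$, $r_0=0$ and $t_0=0$.

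*Iterative step:* For $k\ge1$, let $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Perform (1.2) with $\beta_1=0$, $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge2$, and

$$\gamma_k=\min\Big\{\gamma_{k-1},\ \frac{\rho\|r_k\|^2}{\|A^*r_k\|^2},\ \frac{\rho\|\Delta r_k\|^2}{\|A^*\Delta r_k\|^2}\Big\}. \tag{3.1}$$

A fraction with zero denominator is read as $+\infty$.

**Remark 3.1.** The rule is explicit, since $r_k$ does not depend on $\gamma_k$, and it satisfies $\gamma_k\ge\min\{\gamma_0,\rho/\|A\|^2\}$. If $AA^*=I$ and $\gamma_0=\rho$, then $\gamma_k\equiv\rho$, which is (1.3) with $\rho_k\equiv\rho$. Estimating curvature from consecutive gradients is a known way to avoid line searches; see, for example, [15]. We shall use the standard facts

$$t_k^2-t_k=t_{k-1}^2,\qquad \tfrac{k+1}2\le t_k\le t_{k-1}+1\qquad(k\ge1).$$

For the iterates of Algorithm 3.1, put

$$g_k=\gamma_kA^*r_k,\qquad s_k=\lambda\omega_{k+1},\qquad \phi_k=\frac{\gamma_k}2\|r_k\|^2,$$

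and define $G_k$ and $D_k$ by (2.3). Thus $s_0=0$ and $G_k=y_k-x_{k+1}$. Finally, let

$$\Psi_k=\phi_k-\langle g_k,G_k\rangle+m\langle s_k,\Delta s_k\rangle.$$

This quantity plays the role of the objective value in the proof of [10], although it need not be nonnegative.

**Lemma 3.1.** *For $z\in\Gamma$ and $k\ge1$,*

$$\|g_k\|^2\le2\rho\phi_k\le\rho\langle g_k,y_k-z\rangle, \tag{3.2}$$

$$\sigma_k(z):=\langle G_k,x_{k+1}-z\rangle-\Psi_k\ge0. \tag{3.3}$$

*For $k\ge2$,*

$$\langle G_k,x_{k+1}-x_k\rangle\ge\Psi_k-\Psi_{k-1}+D_k. \tag{3.4}$$

*Proof.* The first inequality in (3.2) follows from (3.1). The second follows from $\langle r_k,Ay_k-Az\rangle\ge\|r_k\|^2$, which is (2.1) for $Q$.

By (2.1) and (2.2), the point $\bar x_k=x_{k+1}-m\Delta s_k$ lies in $C$, and $\langle s_k,\bar x_k-x'\rangle\ge0$ for all $x'\in C$. Hence

$$\sigma_k(z)=\langle g_k,y_k-z\rangle-\phi_k+\langle s_k,\bar x_k-z\rangle\ge0.$$

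Now let $k\ge2$. Inequality (2.1) for $Q$ gives $\langle r_k,A\Delta y_k\rangle\ge\langle r_k,\Delta r_k\rangle$, and so

$$\langle g_k,\Delta y_k\rangle\ge\Delta\phi_k+\tfrac12T_k,\qquad T_k:=\gamma_k\|\Delta r_k\|^2+(\gamma_{k-1}-\gamma_k)\|r_{k-1}\|^2.$$

Since $\Delta g_k=\gamma_kA^*\Delta r_k-(\gamma_{k-1}-\gamma_k)A^*r_{k-1}$, rule (3.1) at steps $k$ and $k-1$ gives $\|\Delta g_k\|^2\le2\rho T_k$. Also $\langle s_k,\Delta\bar x_k\rangle\ge0$. Using

$$x_{k+1}-x_k=\Delta y_k-\Delta G_k=\Delta\bar x_k+m(\Delta s_k-\Delta s_{k-1}),$$

we obtain

$$\langle G_k,x_{k+1}-x_k\rangle\ge\Delta\phi_k+\frac1{4\rho}\|\Delta g_k\|^2-\langle g_k,\Delta G_k\rangle+m\langle s_k,\Delta s_k-\Delta s_{k-1}\rangle.$$

The right side equals $\Psi_k-\Psi_{k-1}+D_k$. □

**Theorem 3.1.** *Assume (A1) and (A2), and let $R=\operatorname{dist}(x_1,\Gamma)$. There is a constant $K$, depending only on $\lambda$ and $\rho$, such that Algorithm 3.1 satisfies*

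$$p(x_k)\le\frac{K(1+\|A\|+\gamma_0^{-1/2})R}{k},\qquad \|x_k-x_{k-1}\|^2+\|\omega_{k-1}\|^2\le\frac{KR^2}{k^2}$$

*for all $k\ge1$. In particular, (1.4) holds with $\eta=1$ and $\varepsilon_k=KR^2/k^2$. Moreover, $\{x_k\}$ converges weakly to a point of $\Gamma$.*

*Proof.* In this proof $K$ depends only on $\lambda$ and $\rho$ and may change from line to line. Fix $z\in\Gamma$ and put $R_z=\|x_1-z\|$.

Take $\nu$ from Lemma 2.1, and choose $W>0$ such that $t+1\le\nu(t^2+W)$ for all $t\ge0$. Put $W_k=t_k^2+W$ for $k\ge0$ and $W_k=W$ for $k<0$. Since $W_k-W_{k-1}=t_k$ for $k\ge1$, these weights satisfy the hypothesis of that lemma.

Let $z_0=x_1$ and $z_k=x_k+t_k(x_{k+1}-x_k)$ for $k\ge1$. The choice of $\beta_k$ gives $z_k=z_{k-1}-t_kG_k$. Consequently,

$$\begin{aligned}
t_k\langle G_k,x_{k+1}-z\rangle+t_{k-1}^2\langle G_k,x_{k+1}-x_k\rangle&=t_k\langle G_k,z_k-z\rangle\\
&=\tfrac12\big(\|z_{k-1}-z\|^2-\|z_k-z\|^2-t_k^2\|G_k\|^2\big).
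\end{aligned}$$

Since $G_k+x_{k+1}-x_k=\beta_k(x_k-x_{k-1})$, we also have

$$\langle G_k,x_{k+1}-x_k\rangle\le\tfrac12\big(\|x_k-x_{k-1}\|^2-\|x_{k+1}-x_k\|^2-\|G_k\|^2\big).$$

Add $W$ times this inequality to the preceding identity and apply Lemma 3.1. With

$$E_k=\tfrac12\|z_k-z\|^2+\tfrac W2\|x_{k+1}-x_k\|^2+W_k\Psi_k,$$

the result is

$$E_k+t_k\sigma_k(z)+\frac{W_k}2\|G_k\|^2+W_{k-1}D_k\le E_{k-1}\qquad(k\ge2). \tag{3.5}$$

At the first step, (3.2) gives $\|g_1\|\le\rho R_z\le R_z/2$, and $\|s_1\|\le\|u_1-z\|\le3R_z/2$. Thus $\|G_1\|\le2R_z$, $\|x_2-z\|\le3R_z$ and, by (3.3), $\Psi_1\le6R_z^2$. Summing (3.5) yields

$$E_n+\sum_{k=2}^nt_k\sigma_k(z)+\sum_{k=1}^n\frac{W_k}2\|G_k\|^2+\sum_{k=2}^nW_{k-1}D_k\le KR_z^2. \tag{3.6}$$

Now replace $g_k$ and $s_k$ by zero outside $1\le k\le n$, and let $\tilde D_k$ be the resulting values of (2.3). Then $\tilde D_k=D_k$ for $2\le k\le n$, and $\tilde D_k=0$ for $k\le0$ and $k\ge n+2$. By (3.2), the two remaining values satisfy

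$$\tilde D_1=\frac{\|g_1\|^2}{4\rho}\le R_z^2,\qquad \tilde D_{n+1}=\frac{\|g_n\|^2}{4\rho}-\langle g_n,G_n\rangle+m\langle s_n,\Delta s_n\rangle\le\Psi_n-\frac{\phi_n}2.$$

So the term $W_n\Psi_n$ of $E_n$ supplies the last term of the sum in Lemma 2.1. That lemma and (3.6) give

$$\tfrac12\|z_n-z\|^2+\tfrac12W_n\phi_n+c_0\sum_{k=1}^nW_k\|G_k\|^2+\sum_{k=2}^nt_k\sigma_k(z)\le KR_z^2. \tag{3.7}$$

Take $z=P_\Gamma x_1$. By (3.7) and (3.2), each of $\sqrt{\gamma_n}\|r_n\|$, $\|g_n\|$, $\|G_n\|$ and $\|s_n\|$ is at most $KR/n$. Since $\bar x_n\in C$,

$$p(x_{n+1})\le m\|\Delta s_n\|+\|r_n\|+\|A\|\|G_n\|.$$

Together with Remark 3.1 and $p(x_1)\le(1+\|A\|)R$, this proves the residual bound. Next,

$$x_{n+1}=\frac1{t_n^2}\sum_{k=1}^nt_kz_k,\qquad \sum_{k=1}^nt_k=t_n^2. \tag{3.8}$$

Hence $\|x_n-z\|\le KR$ and $\|x_{n+1}-x_n\|=\|z_n-x_n\|/t_n\le KR/n$. With $\omega_{n+1}=s_n/\lambda$, this proves the second bound.

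For weak convergence we compare two solutions, as Jang and Ryu [16] do for Nesterov's method. The function $p$ is weakly lower semicontinuous, so all weak cluster points of the bounded sequence $\{x_k\}$ lie in $\Gamma$. Let $z$ and $z'$ be two of them. By (3.7), the numbers

$$\langle z_{k-1}-z_k,z'-z\rangle=t_k\big(\sigma_k(z)-\sigma_k(z')\big)$$

are absolutely summable. Thus $\langle z_k,z'-z\rangle$ converges, and by (3.8) so does $\langle x_k,z'-z\rangle$. It follows that $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. □

**Remark 3.2.** The order $1/k$ is optimal in the worst case, by Nesterov's chain argument [17]. Take $A=I$ on $\mathbb R^n$ with $n=2N$, and

$$C=\{x:x^1=x^2,\ x^3=x^4,\dots\},\qquad Q=\{x:x^1=n^{-1/2},\ x^2=x^3,\ x^4=x^5,\dots\}.$$

The solution has norm 1. Starting from the origin, each projection reaches at most one new coordinate. So, for any parameters in (1.2), the last coordinate of $x=x_k$ vanishes when $k\le N$. For such $x$,

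$$2p(x)^2\ge(n^{-1/2}-x^1)^2+\sum_{j<n}(x^j-x^{j+1})^2\ge n^{-2},$$

and hence $p(x_k)\ge1/(3N)$.

## 4. The example and the lower bound

In this section $A=I$, so (1.3) gives $u_k=y_k+\rho_k(P_Qy_k-y_k)$. We assume:

(B1) $x_0=x_1=\omega_0=\omega_1=0$; $\beta_k\in[0,\eta]$ with $\eta\le1$; $\rho_k\in[0,2]$, with $\rho_k\ge\underline\rho>0$ for $k\ge k_*$; and $\lambda_k\in(0,1]$ with $\lambda_k\to\lambda>0$;

(B2) $\eta<1$ or $\lambda<\frac12$.

Constants may depend on $\eta$, $\underline\rho$, $k_*$ and $\{\lambda_k\}$, but not otherwise on $\{\beta_k\}$ or $\{\rho_k\}$. We begin with a finite-dimensional building block.

**Example 4.1.** Let $N\ge3$ be an integer and $1/N\le\tau\le1$. Put $J=N^2$ and $\delta=N^{-7}$. Write points of $\mathbb R^{J+3}$ as $x=(\xi,v,w_0,\dots,w_J)$. For $0\le j\le J$, define the affine functions

$$l_j(\xi)=\tfrac12(1-\xi)^2-\tfrac12(\xi-j/J)^2=\tfrac12(1-j^2/J^2)-(1-j/J)\xi.$$

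Let

$$C=\{x:v=0,\ w=0\},\qquad Q=\{x:v\ge\tau l_j(\xi)+\delta w_j\ \text{ for }0\le j\le J\}.$$

Then $(1,0,0)\in C\cap Q$. The constraint $j=0$ has $l_0(\xi)=\frac12-\xi$ and a normal vector of length at most 2. Therefore

$$p(x)\ge\operatorname{dist}(P_Cx,Q)\ge\tau/8\qquad\text{whenever }\xi\le\tfrac14. \tag{4.1}$$

The idea is as follows. To reduce the residual, the iterates must travel along the line $C$. On the way they meet new facets of $Q$, and each facet disturbs its own coordinate $w_j$. By Lemma 2.2, the disturbance grows exponentially while $\beta_k$ stays near 1. So the momentum must be cut after $O(\log N)$ steps.

Write $x^\perp=(v,w)$ and $q_k=P_Qy_k$. Note that $\omega_k\in C^\perp$. Since $Q$ is a polyhedron, there are multipliers $\pi_{k,j}\ge0$, positive only for constraints active at $q_k$, such that

$$q_k-y_k=\sum_j\pi_{k,j}\big(\tau(1-j/J),\,1,\,-\delta e_j\big), \tag{4.2}$$

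where $e_j$ is the unit vector of the coordinate $w_j$. Put $\pi_k=\sum_j\pi_{k,j}$ and

$$B=\sum_{k=1}^N\beta_k\|x_k-x_{k-1}\|.$$

**Lemma 4.1.** *Under (B1), there is a constant $K_1$, independent of $N$ and $\tau$, such that the iterates for Example 4.1 satisfy*

$$\sum_{k=1}^N\big(\|\omega_{k+1}\|+\|q_k^\perp\|+\pi_k\big)\le K_1(N\tau+B).$$

*Proof.* By (4.2) and induction, the first coordinate of $x_k$ is nondecreasing in $k$, and that of $q_k$ is nonnegative. Hence $l_j\le\frac12$ at the first coordinate of $q_k$.

Let $n_k=(q_k-y_k)^\perp$. Only active constraints occur in (4.2), so

$$\|n_k\|^2+\langle n_k,y_k^\perp\rangle=\langle n_k,q_k^\perp\rangle\le\frac\tau2\pi_k\le\frac\tau2\|n_k\|.$$

Thus $\pi_k\le\|n_k\|\le\|y_k^\perp\|+\tau/2$. Since $u_k^\perp=y_k^\perp+\rho_kn_k$ and $\rho_k^2\le2\rho_k\le4$, we also get

$$\|u_k^\perp\|^2\le\|y_k^\perp\|^2+2\tau\|n_k\|\le(\|y_k^\perp\|+\tau)^2.$$

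The pair $(x_{k+1}^\perp,\omega_{k+1})$ is the image of $(u_k^\perp,\omega_k)$ under the map

$$(u,\omega)\mapsto(\mu_{k+1}u-\lambda_{k+1}\mu_{k+1}\omega,\ u+\mu_{k+1}\omega).$$

Give pairs the norm $(\|u\|^2+\alpha\|\omega\|^2)^{1/2}$, with $\alpha=\lambda\mu$ if $\lambda<1$ and $\alpha=\frac14$ if $\lambda=1$. Let $\vartheta_k$ be the norm of this map, which does not depend on the dimension. If $\lambda=1$, then $\vartheta_k\to\frac12$. If $\lambda<1$, then $\vartheta_k\to\sqrt\mu<1$, because

$$\|\mu u-\lambda\mu\omega\|^2+\lambda\mu\|u+\mu\omega\|^2=\mu(\|u\|^2+\lambda\mu\|\omega\|^2).$$

In either case, $\sum_{k\ge i}\vartheta_i\cdots\vartheta_k$ is bounded uniformly in $i$.

The norm $a_k$ of $(x_k^\perp,\omega_k)$ satisfies $a_1=0$ and

$$a_{k+1}\le\vartheta_k\big(a_k+\beta_k\|x_k-x_{k-1}\|+\tau\big).$$

Hence $\sum_{k\le N+1}a_k=O(N\tau+B)$. The claim follows from $\|y_k^\perp\|\le a_k+\beta_k\|x_k-x_{k-1}\|$ and the bound on $\|n_k\|$. □

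**Proposition 4.1.** *Under (B1) and (B2), there are constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and the iterates for Example 4.1 satisfy*

$$\tau(N\tau+B)\log N\le c, \tag{4.3}$$

*then $p(x_k)\ge\tau/8$ for $1\le k\le N$.*

*Proof.* We shall take $c\le1$ small and $N_0$ large. No other constant below depends on these choices.

Let $\xi_k$, $\chi_k$ and $\chi_k+b_k$ be the first coordinates of $x_k$, $y_k$ and $q_k$. Then $0\le b_k\le\tau\pi_k$. The increments $V_k=\xi_{k+1}-\xi_k$ satisfy $V_0=0$ and

$$V_k=\beta_kV_{k-1}+\rho_kb_k\ge0,\qquad \chi_{k+1}-\chi_k=\rho_kb_k+\beta_{k+1}V_k\ge0. \tag{4.4}$$

Also $0\le\chi_k\le\xi_{k+1}$. By (4.3) we have $N\tau+B\le N$, so Lemma 4.1 gives

$$\sum_{k=1}^N\big(\|\omega_{k+1}\|+\|q_k^\perp\|\big)\le K_1N,\qquad b:=\sum_{k=1}^Nb_k\le\frac{K_1c}{\log N}\le\frac18. \tag{4.5}$$

By (4.1), it suffices to prove $\xi_{N+1}\le\frac14$. If $\eta<1$, then (4.4) gives $\xi_{N+1}\le2b/(1-\eta)$, which is at most $\frac14$ for small $c$.

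Now let $\lambda<\frac12$. Suppose that $\xi_{N+1}>\frac14$, and let $n\le N$ be the first index with $\xi_{n+1}>\frac14$. Then

$$0\le\chi_k+b_k\le\tfrac38\qquad(k<n). \tag{4.6}$$

*Step 1. Only nearby facets are used.* We claim that

$$k<n\ \text{ and }\ \pi_{k,j}>0\quad\Longrightarrow\quad|\chi_k+b_k-j/J|\le1/J. \tag{4.7}$$

Write $q_k=(\xi,v,w)$, and choose $i\in\{0,\dots,J\}$ with $|\xi-i/J|\le1/(2J)$. Constraint $j$ is active, so $\tau l_j(\xi)+\delta w_j\ge\tau l_i(\xi)+\delta w_i$. By (4.5), for large $N$,

$$(\xi-j/J)^2\le\frac1{4J^2}+\frac{2\delta}\tau(w_j-w_i)\le\frac1{4J^2}+4K_1N^{-5}\le\frac1{J^2}.$$

*Step 2. The transverse recursion.* Fix one of the coordinates $v,w_0,\dots,w_J$. Let $o_k$ be that coordinate of $\omega_k$, and put $X_k=(o_k,o_{k-1},o_{k-2})^T$. By (4.5), $\|X_k\|\le K_1N$ for $3\le k\le N+1$.

By (2.2), $x_k^\perp=\mu_k\Delta\omega_k$ for $k\ge2$. So, for $k\ge3$, the chosen coordinate of $y_k$ is

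$$(1+\beta_k)\mu_k(o_k-o_{k-1})-\beta_k\mu_{k-1}(o_{k-1}-o_{k-2}), \tag{4.8}$$

which has modulus at most $4\|X_k\|$. The dual update becomes

$$X_{k+1}=M_kX_k+F_k\mathbf e,$$

where $F_k=\rho_k\pi_k$ for the coordinate $v$, and $F_k=-\delta\rho_k\pi_{k,j}$ for the coordinate $w_j$. The last two rows of $M_k$ are those of $M$, and its first row is

$$\big(\mu_{k+1}+(1+\beta_k)\mu_k,\ \ -(1+\beta_k)\mu_k-\beta_k\mu_{k-1},\ \ \beta_k\mu_{k-1}\big).$$

Take $\kappa$ and $\Lambda$ from Lemma 2.2. Choose $\theta\in(0,\frac12]$ and $k_0\ge\max\{3,k_*\}$ such that $\|M_k-M\|\le\kappa$ whenever $k\ge k_0$ and $\beta_k\ge1-\theta$.

*Step 3. Fast travel past new facets cannot last.* Call $k\in\{1,\dots,n-1\}$ *free* if

$$\beta_{k+1}\ge1-\theta\qquad\text{and}\qquad\chi_{k+1}>\max_{1\le i\le k}(\chi_i+b_i)+2/J.$$

Let $L=\lceil K_2\log N\rceil$, where $K_2$ is a sufficiently large constant. We show that the indices $a-1,a,\dots,a+2L$ cannot all be free when $a\ge k_0$. Suppose that they are. Then $\|M_k-M\|\le\kappa$ for $a\le k\le a+2L$.

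First, some $k\in[a,a+L)$ has $\pi_k\ge\kappa\tau/128$. Suppose not, and consider the coordinate $v$. By the constraint $j=0$, (4.5) and (4.6), this coordinate of $y_k$ is at least

$$\tau/8-\delta K_1N-\pi_k\ge\tau/16$$

for each such $k$, provided $N$ is large. Hence $\|X_k\|\ge\tau/64$ by (4.8), and $|F_k|\le2\pi_k\le\kappa\|X_k\|$. Lemma 2.2 gives

$$\Lambda(X_{k+1})\ge\Lambda(X_k)+\kappa\max\{|\Lambda(X_k)|,\tau/64\}\qquad(a\le k<a+L).$$

While $\Lambda(X_k)<-\tau/64$, its negative part shrinks by the factor $1-\kappa$ or more at each step. The sequence then crosses $[-\tau/64,\tau/64]$ in at most $2/\kappa+1$ steps, and afterwards grows by the factor $1+\kappa$ or more. Since $|\Lambda(X_k)|\le K_1N$ and $\tau\ge1/N$, this can last only $O(\log N)$ steps. That is a contradiction for large $K_2$.

Fix such a $k$, and choose $j$ with $\pi_{k,j}\ge\pi_k/(J+1)$. Because $k-1$ and $k$ are free and $\{\chi_i\}$ is nondecreasing,

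$$|(\chi_i+b_i)-(\chi_k+b_k)|>2/J\qquad(i<n,\ i\ne k).$$

By (4.7), $\pi_{i,j}=0$ for all these $i$. In the coordinate $w_j$ we therefore have $X_k=0$, $X_{k+1}=F_k\mathbf e$, and $F_i=0$ for $k<i\le k+L$. Moreover,

$$|F_k|\ge\frac{\delta\underline\rho\,\kappa\tau}{128(J+1)}\ge\frac{\underline\rho\,\kappa}{256}N^{-10}.$$

Applying Lemma 2.2 $L$ times, we obtain

$$K_1N\ge\Lambda(X_{k+L+1})\ge(1+\kappa)^L\,\frac{\underline\rho\,\kappa}{256}N^{-10}\Lambda(\mathbf e),$$

which is false for large $K_2$.

It follows that every block of consecutive free indices has length less than $L':=2L+k_0+1$.

*Step 4. The remaining indices contribute little.* Summing the first identity in (4.4) gives

$$\sum_{k=1}^{n-1}(1-\beta_{k+1})V_k\le2b.$$

So the indices $k<n$ with $\beta_{k+1}<1-\theta$ contribute at most $2b/\theta$ to $\sum V_k$.

Let $k\in\{1,\dots,n-1\}$ be any other index that is not free. Then $\beta_{k+1}\ge\frac12$, so $V_k\le2(\chi_{k+1}-\chi_k)$ by (4.4). Also, for some $i\le k$, the interval $[\chi_i,\chi_i+b_i]$ covers $[\chi_k,\chi_{k+1}]$ except for a piece of length at most $2/J$. The intervals $[\chi_k,\chi_{k+1}]$ have disjoint interiors, and $\bigcup_{i\le N}[\chi_i,\chi_i+b_i]$ has measure at most $b$. So these indices contribute at most $2(b+2N/J)$. In total,

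$$\sum_{\substack{0\le k<n\\ k\text{ not free}}}V_k\le\frac{2b}\theta+2b+\frac4N, \tag{4.9}$$

where the index $0$ counts as not free.

*Step 5. The total distance travelled.* For $1\le k\le n$, let $k'$ be the largest index below $k$ that is not free. Then $k-k'\le L'$ by Step 3, and (4.4) gives

$$V_k\le V_{k'}+2\sum_{k'<i\le k}b_i.$$

When we sum over $k$, each $V_{k'}$ and each $b_i$ occurs at most $L'$ times. By (4.9) and (4.5),

$$\xi_{n+1}\le L'\Big(\frac{2b}\theta+4b+\frac4N\Big)\le K_3\Big(c+\frac{\log N}N\Big)$$

for a constant $K_3$. This is at most $\frac14$ for small $c$ and large $N$, contrary to the choice of $n$. □

Proposition 4.1 holds for all parameter sequences at once. This lets us place the building blocks side by side in a single problem.

**Theorem 4.1.** *There are a closed subspace $C$ and a closed convex set $Q$ in $\ell^2$, with a common point of norm less than 1, having the following property. Let $A=I$, and let $\{x_k\}$ be any run of (1.2)–(1.3) that satisfies (B1), (B2) and*

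$$\sum_{k=1}^N\beta_k\|x_k-x_{k-1}\|=O(\sqrt N). \tag{4.10}$$

*Then*

$$p(x_k)\ge\frac1{\sqrt k\,(\log k)^3}\qquad\text{for all sufficiently large }k.$$

*Condition (4.10) holds whenever the safeguard (1.4) does.*

*Proof.* For $i\ge16$, put

$$N_i=2^i,\qquad \tau_i=2^{-i/2}i^{-2},\qquad R_i=i^{-3/4}.$$

Then $1/N_i\le\tau_i\le1$. Let $C_i$ and $Q_i$ be the sets of Example 4.1 for $(N_i,\tau_i)$. In the Hilbert direct sum of their spaces, which is isometric to $\ell^2$, define

$$C=\{x:x^{(i)}\in C_i\text{ for all }i\},\qquad Q=\{x:x^{(i)}\in R_iQ_i\text{ for all }i\}.$$

The point with blocks $(R_i,0,0)$ belongs to both sets, and its squared norm is $\sum_{i\ge16}i^{-3/2}<1$.

Both projections act blockwise. Therefore $(x_k^{(i)}/R_i,\ \omega_k^{(i)}/R_i)$ is a run for $(C_i,Q_i)$ with the same $\beta_k$, $\rho_k$ and $\lambda_k$. By (4.10), its value of $B$ is at most $S\sqrt{N_i}/R_i$, with $S$ independent of $i$. The left side of (4.3) is thus at most

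$$\big(i^{-4}+Si^{-5/4}\big)\,i,$$

which tends to zero. For all large $i$, Proposition 4.1 gives

$$p(x_k)\ge\frac{R_i\tau_i}8=\frac{2^{-i/2}i^{-11/4}}8\qquad(1\le k\le2^i).$$

Taking $i=\lceil\log_2k\rceil$ proves the bound.

Finally, (1.4) and $\beta_k\le1$ give $\beta_k\|x_k-x_{k-1}\|\le\sqrt{\varepsilon_k}$. The Cauchy–Schwarz inequality then gives (4.10). □

**Corollary 4.1.** *Consider the problem of Theorem 4.1. Fix $\eta\in[0,1]$ and $\lambda_k\equiv\lambda\in(0,1]$ with $\lambda\ne\frac12$. Among the runs of (1.2)–(1.3) that satisfy (B1), and (1.4) for some summable $\{\varepsilon_k\}$, the following are equivalent:*

(i) *some run has $p(x_k)=O(k^{-a})$ for some $a>\frac12$;*

(ii) *some run has $p(x_k)=O(1/k)$;*

(iii) *$\eta=1$ and $\lambda>\frac12$.*

*Proof.* Theorem 4.1 shows that (i) implies (iii). Theorem 3.1 with $\gamma_0=\rho$ and Remark 3.1 show that (iii) implies (ii). Clearly (ii) implies (i). □

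**Remark 4.1.** The exponent $\frac12$ in Theorem 4.1 is sharp. Under the hypotheses of [8, Corollary 3.1], summing [8, (3.8)–(3.9)] with the help of [8, Lemma 2.2] gives $\sum(\|\omega_k\|^2+\|r_k\|^2)<\infty$. By (2.2) and (1.4),

$$p(x_k)\le\|\omega_k\|+\|\omega_{k-1}\|+\|r_k\|+\|A\|\sqrt{\varepsilon_k}\qquad(k\ge2).$$

Hence $\sum p(x_k)^2<\infty$, and $\min_{j\le k}p(x_j)=O(k^{-1/2})$.

**Remark 4.2.** Proposition 4.1 gives more precise information over a finite horizon. Assume (B1) and (B2), and let $N$ be large.

(i) For the choice $\varepsilon_k=k^{-3/2}$ used in [8], we have $B\le4N^{1/4}$. We may then take $\tau$ to be a small multiple of $(N\log N)^{-1/2}$, and $\min_{k\le N}p(x_k)$ is at least of this order.

(ii) A moderate weakening of the safeguard does not help. Take $\tau=N^{-a}$ with $\frac12<a<1$. Reaching a residual below $\tau/8$ within $N$ steps requires $B\ge cN^a/(2\log N)$. When $\lambda>\frac12$ and $\eta=1$, Algorithm 3.1 reaches it with $B=O(\log N)$.

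## 5. The conclusion

Under the hypotheses of Zhao and Li, inertia cannot improve the worst-case residual exponent $\frac12$, even for two convex sets and $A=I$. Allowing the inertial factors to approach 1 changes the exponent to the optimal value 1 for constant $\lambda\in(\frac12,1]$, with the step sizes (3.1). For $\lambda\in(0,\frac12)$, no safeguarded choice of factors in $[0,1]$ changes it. We have not decided the case $\lambda=\frac12$, $\eta=1$, nor determined the exact logarithmic factor below the threshold.
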